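# VARIABLE WINDOW KERNEL DENSITY ESTIMATES: TAILS, DIMENSION AND WINDOW SHAPE

Claude

*Autonomous unpublished manuscript*

The square root law for window widths is meant to reduce the bias of a kernel density estimator from order $h^2$ to order $h^4$, but distant observations can undo the reduction. Hall, Hu and Marron measured this effect on the line for two families of tails. For compactly supported spherical kernels we give a necessary and sufficient condition for the $h^4$ rate. It applies in any dimension, to any density that is smooth and positive near the point of estimation. In four or more dimensions no differentiable density satisfies it. For positive $C^4$ densities, no other spherical windows, of width $h$ times a fixed $C^4$ function, have bias $o(h^2)$ everywhere. Elliptical windows behave quite differently. In each dimension $d\ge2$, and for every positive $C^4$ density, we construct elliptical windows that give bias $O(h^4)$ at every point without clipping or truncation. They depend on a lower bound for the tails. Under further conditions, both the criterion and the construction carry over to estimators that use an ordinary pilot.

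*AMS subject classification.* 62G07, 62G20.
*Key words and phrases.* Bias reduction, bandwidth matrix, nonlocality, square root law, variable bandwidth.

## 1. Introduction

A natural way to smooth more heavily where data are sparse is to give each observation its own window. Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and let $K$ be a spherically symmetric probability density. For a positive definite matrix $V$, put $K_V(z)=(\det V)^{-1/2}K(V^{-1/2}z)$. We study

$$\tilde f(x\mid h)=n^{-1}\sum_{i=1}^n K_{h^2A(X_i)/f(X_i)}(x-X_i),\tag{1}$$

where $A$ is a field of positive definite matrices. The field may depend on $f$, but not on $h$ or the data. Thus (1) covers every rule in which the window at $y$ is $h$ times a fixed ellipsoid depending on $y$. The estimate is always a probability density. We call the windows *spherical* if $A$ is scalar. The choice $A=I$ is the square root law of Abramson (1982), without his clipping.

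For $A=I$, a local Taylor expansion suggests a bias of order $h^4$ [Silverman (1986), Hall and Marron (1988), Hall (1990)]. Terrell and Scott (1992) showed that for normal data the order can instead be $(h/\log h)^2$, because windows centered in the tails reach back to $x$. Hall, Hu and Marron (1995), cited below as HHM, found the exact size of this effect when $d=1$ and the tails are regularly varying or of exponential type. Within those families, the fast rate requires roughly an infinite third moment. McKay (1993) gave a related example with compact support, and Hall (1992) treated integrated squared error.

Other work removes the effect by changing the estimator. HHM truncated the kernel. McKay (1993) clipped the window width smoothly, and Jones, McKay and Hu (1994) obtained bias $h^6$ by refining that device. Giné and Sang (2010, 2013) proved uniform rates for pilot-based versions of these estimators, and Nakarmi and Sang (2017) proved a central limit theorem. To our knowledge, Theorems 2.1 and 2.2 of HHM remain the most precise pointwise results on the unmodified law.

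In Section 2 we remove the tail assumptions and the restriction to $d=1$ from those theorems. A single monotone function determines the order of the bias. The resulting criterion cannot be met by a differentiable density when $d\ge4$. For positive smooth densities, changing to other spherical windows does not help.

In Section 3 we show that the obstruction disappears if the windows may be elliptical. Together the two sections settle, for every positive $C^4$ density, whether some $C^4$ field $A$ gives bias $O(h^4)$ at every point. When $d=1$, such a field exists if and only if the criterion of Section 2 holds. When $d\ge2$, one always exists.

In Section 4 we replace $f$ in (1) by a pilot estimate. Proofs are in Section 5.

All results are pointwise, and bandwidths are nonrandom. The mean squared error rate $n^{-8/(d+8)}$ in Section 4 is not itself new, since clipped estimators attain it. Our question is when it can be had without clipping.

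## 2. Bias for arbitrary densities

Throughout, $K(z)=K_0(|z|)$, where $K_0$ is bounded, continuous almost everywhere and zero on $(1,\infty)$. Put $k(r)=r^dK_0(r)$ and $\kappa_j=\int z_1^jK(z)\,dz$.

Call $x$ *regular* if $f$ is positive and $C^4$ on the closed ball of radius $2\delta$ about $x$, for some $\delta>0$, which we then fix. Nothing is assumed outside this ball. Write $\operatorname{bias}(h)=E\tilde f(x\mid h)-f(x)$, and define

$$T(h)=E\big[K_{h^2A(X)/f(X)}(x-X);\ |X-x|>\delta\big],$$

$$\operatorname{div}\operatorname{div}A=\sum_{i,j}\partial_i\partial_jA_{ij},\qquad B=\frac{\kappa_4}{24}\sum_{i,j,l,s}\partial_i\partial_j\partial_l\partial_s\Big(\frac{A_{ij}A_{ls}}f\Big).$$

For $A=I$ we have $B=(\kappa_4/24)\Delta^2(1/f)$. The local terms in the following lemma are well known for spherical windows; see Hall (1990) and Giné and Sang (2013, Proposition 1), who follow McKay.

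**LEMMA 2.1.** *If $x$ is regular and $A$ is $C^4$ on the same ball, then, as $h\to0$,*

$$\operatorname{bias}(h)=\tfrac12\kappa_2h^2\operatorname{div}\operatorname{div}A(x)+h^4B(x)+T(h)+o(h^4).\tag{2}$$

For the square root law, the term $T$ is governed by

$$M(t)=E\big[|X-x|^{-d};\ |X-x|>\delta,\ |X-x|f(X)^{1/2}\le t\big].\tag{3}$$

**THEOREM 2.1.** *Let $A=I$ and let $x$ be regular. Then $T(h)=\int k(t/h)\,dM(t)$, and the following hold as $h,t\to0$.*

(i) *The bias is $o(h^2)$.*

(ii) *For $2<\rho\le4$, the bias is $O(h^\rho)$ if and only if $M(t)=O(t^\rho)$. It equals $h^4B(x)+o(h^4)$ if and only if $M(t)=o(t^4)$.*

(iii) *If $M$ is regularly varying at zero with index $\rho>0$, then*
$$T(h)\sim M(h)\,\rho\int_0^1k(r)r^{\rho-1}\,dr.$$

**REMARK 2.1.** The expansions of HHM follow by applying (iii) to each half line. Let $d=1$, let $f$ be continuous and positive, and let $R(t)\to\infty$ solve $R^2f(R)=t^2$. A regularly varying right tail of index $-\alpha<-2$ contributes asymptotically $t^2/\{\alpha R(t)^2\}$ to $M(t)$, by Karamata's theorem. It therefore contributes

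$$\frac{2}{\alpha-2}\,h^2R(h)^{-2}\int_0^1K(r)r^{2\alpha/(\alpha-2)}\,dr$$

to the bias. A tail $f(y)\sim c_1\exp(-c_2y^\alpha)$ contributes asymptotically

$$(2\alpha)^{-1}(c_2/2)^{2/\alpha}t^2(\log t^{-1})^{-1-2/\alpha}$$

to $M(t)$, and (iii) multiplies this by $\kappa_2$. These agree with the tail terms in their Theorems 2.1 and 2.2.

**REMARK 2.2.** The criterion also accounts for zeros of $f$. On the line, an endpoint near which $f$ is comparable to the $\beta$th power of the distance contributes order $t^{2+2/\beta}$ to $M(t)$. This answers the question in Remark 2.5 of HHM. Likewise a double zero contributes order $t^3$, so heavy tails alone do not ensure the fast rate.

Next we ask which densities can meet the criterion.

**THEOREM 2.2.** *Let $A=I$, and suppose that the bias at some regular point $x$ is $O(h^\rho)$, where $2<\rho\le4$. Put $\alpha=2\rho/(\rho-2)$.*

(i) *If $f>0$ almost everywhere, then*
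$$\liminf_{R\to\infty}R^{\alpha-d}P(R<|X-x|\le2R)>0.\tag{4}$$
*In particular, $\alpha>d$ and $E|X|^{\alpha-d}=\infty$.*

(ii) *If $\rho=4$, and $f$ is continuous on $\mathbb R^d$ and differentiable at each of its zeros, then $f>0$ almost everywhere.*

*Consequently, when $d\ge4$, there is no differentiable density for which the square root law has bias $O(h^4)$ at a regular point.*

**REMARK 2.3.** Both parts are sharp. If $\alpha>d$, the density proportional to $(1+|y|^2)^{-\alpha/2}$ has $M(t)\asymp t^\rho$. Thus for $d\ge4$ and positive densities, every exponent in $(2,2d/(d-2))$ occurs, but $2d/(d-2)$ cannot be reached. The Lipschitz density proportional to $(1-|y|^2)_+$ has $M(t)\asymp t^4$ at interior points in every dimension, so differentiability is needed in (ii).

One might hope to do better with a different width function. Among spherical windows this is impossible.

**THEOREM 2.3.** *Let $f$ and $s$ be positive and $C^4$ on $\mathbb R^d$, and let $A=sI$. The bias is $o(h^2)$ at every point if and only if $s$ is constant. Some such $s$ gives bias $O(h^4)$ at every point if and only if the function (3), taken at $x=0$, is $O(t^4)$. This requires $d\le3$ and $E|X|^{4-d}=\infty$.*

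## 3. Tilted windows

By (2), the $h^2$ term is absent whenever $\operatorname{div}\operatorname{div}A=0$. For matrix fields this equation leaves much freedom. We use it to make distant windows thin and to turn them so that they miss $x$, however long they are.

The idea is easiest to see in the plane. Put $r=|y|$ and $e=y/r$, and let $J$ be rotation through a right angle. Take

$$A(y)=I+\{1-\lambda(r)\}\{e(Je)^T+(Je)e^T\},$$

where $\lambda$ equals 1 near the origin and decreases rapidly toward 0. The eigenvalues are $2-\lambda$ and $\lambda$, and the axes lie at $45^\circ$ to the radius. The added term turns out to have zero double divergence. In odd dimensions every tangent field on a sphere vanishes somewhere, so a general construction needs more care.

Let $d\ge2$, and now put $Jy=(-y_2,y_1,0,\dots,0)^T$ and $\sigma=|Je|^2$. Write

$$D=r\,\partial/\partial r,\qquad D_1=D+d-1,\qquad D_2=D+d-2.$$

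Fix any $r_0>0$. Choose $r_1>r_0$ and a nondecreasing $C^\infty$ function $g$ with $g=0$ on $[0,r_0]$, $g=1$ on $[r_1,\infty)$ and $D^2g\ge-\frac12$. This is possible when $r_1/r_0$ is large. Call $\lambda$ *admissible* if it is $C^\infty$, positive and nonincreasing, with $\lambda=1$ on $[0,r_1]$ and $D\lambda\ge-1$. Define

$$\begin{aligned}
\beta&=(d-1)D_2g+2dg,& a_1&=\lambda+\sigma\beta,\\
a_2&=(d-1)^{-1}D_1(\lambda+4g)+\sigma D_1D_2g,\quad& v&=(1-\lambda)(\beta a_2)^{1/2}Je,
\end{aligned}$$

$$A(y)=a_1ee^T+a_2(I-ee^T)+ev^T+ve^T,\qquad A(0)=I.\tag{5}$$

The only link needed between $A$ and $f$ is that, for some $C<\infty$,

$$\lambda(r)\le C\inf_{|y|\le r+1}f(y)\quad\text{for all }r\ge0.\tag{6}$$

**THEOREM 3.1.** *Let $d\ge2$ and let $\lambda$ be admissible. The field (5) is $C^\infty$, bounded and positive definite. It equals $I$ for $|y|\le r_0$, and $\operatorname{div}\operatorname{div}A\equiv0$.*

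*If $f$ is positive and $C^4$ on $\mathbb R^d$ and (6) holds, then at every $x$ we have $T(h)=0$ for all sufficiently small $h$, and*

$$E\tilde f(x\mid h)-f(x)=h^4B(x)+o(h^4).$$

*For every positive continuous $f$, some admissible $\lambda$ satisfies (6).*

**REMARK 3.1.** Only a crude lower bound for $f$ is needed. If $\lambda(r)=\exp(-e^r)$ for large $r$, then one field serves all $C^4$ densities bounded below by $c\exp(-|y|^a)$ for some $c,a>0$. For $|x|<r_0$, the coefficient $B(x)$ is the classical $(\kappa_4/24)\Delta^2(1/f)(x)$.

**REMARK 3.2.** Some dependence on the tails is unavoidable. Fix $x$ and a $C^4$ field with $\operatorname{div}\operatorname{div}A=0$. Take well separated unit balls $U_j$ tending to infinity, away from $x$. By Fubini's theorem there are $s_j>0$ with

$$G_j=\int_{U_j}K_{s_j^2A(y)}(x-y)\,dy>0.$$

If $f=\varepsilon_j$ on $U_j$, then $T(s_j\varepsilon_j^{1/2})\ge\varepsilon_jG_j$. Letting $\varepsilon_j$ decrease fast enough gives a positive $C^\infty$ density whose bias is not $O(h^4)$.

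## 4. Windows based on a pilot estimator

The estimator (1) involves $f$. We now check that both phenomena persist when $f$ is estimated.

Let $W$ be a bounded symmetric probability density that vanishes outside the unit ball and is continuous and positive at 0. For a pilot bandwidth $b$, put $m=nb^d$ and $\hat f_b(y)=m^{-1}\sum_jW\{(y-X_j)/b\}$. Define

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_{h^2A(X_i)/\hat f_b(X_i)}(x-X_i).\tag{7}$$

For $A=I$ this is the usual two-stage estimator. In this section $K$ is $C^4$, $h$ is asymptotic to a constant multiple of a negative power of $n$, and

$$b/h\to0,\qquad mh^4\to\infty.\tag{8}$$

The conventional orders $b\asymp n^{-1/(d+4)}$ and $h\asymp n^{-1/(d+8)}$ satisfy (8). Put $M^*(h)=\int\min\{1,(h/t)^5\}\,dM(t)$.

**THEOREM 4.1.** *Assume (8). Let $A=I$, let $x$ be regular, and let $f^{1/4}$ be Lipschitz on $\mathbb R^d$. Then*

$$E\hat f(x)-E\tilde f(x\mid h)=o\{h^4+M^*(h)\}.\tag{9}$$

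*For $2<\rho\le4$, the bias of $\hat f(x)$ is $O(h^\rho)$ if and only if $M(t)=O(t^\rho)$. In particular, it is never $O(h^4)$ when $d\ge4$.*

The Lipschitz condition holds for normal and Student densities, for example. If $M$ is regularly varying with index less than 5, then $M^*=O(M)$. The tail term of Theorem 2.1(iii) then carries over with the same constant.

For tilted windows, put $K^*(z)=(1+d/2)K(z)+\frac12z\cdot\nabla K(z)$ and

$$\Gamma(x)=f(x)^{1+d/2}\{\det A(x)\}^{-1/2}\int(K^*)^2.$$

**THEOREM 4.2.** *Assume (8). Let $d\ge2$, let $A$ be given by (5), and let $f$ be positive and $C^4$ on $\mathbb R^d$ and satisfy (6). Then, at every $x$,*

$$E\hat f(x)-f(x)=h^4B(x)+o(h^4),\qquad nh^d\operatorname{var}\hat f(x)\to\Gamma(x),$$

*and $(nh^d)^{1/2}\{\hat f(x)-E\hat f(x)\}$ converges in distribution to $N(0,\Gamma(x))$.*

Thus, for $h\sim cn^{-1/(d+8)}$, the tilted estimator has mean squared error of order $n^{-8/(d+8)}$ at every point. With the same bandwidths and $d\ge4$, the usual estimator misses this rate for every density covered by Theorem 4.1.

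For $|x|<r_0$, the constant $\Gamma(x)$ is the $d$-dimensional form of the limiting variance in Theorem 4.2 of HHM. Farther out, the price of thin windows is the factor $(\det A)^{-1/2}$, which can be very large.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. With $q(y)=(y-x)^TA(y)^{-1}(y-x)$, we have for $y\ne x$

$$K_{h^2A(y)/p}(x-y)=\{\det A(y)\}^{-1/2}q(y)^{-d/2}\,k\big[\{pq(y)\}^{1/2}/h\big].\tag{10}$$

### 5.1. Proof of Lemma 2.1

Put $\varphi(y,z,p)=K_{A(y)/p}(z)$ and $F(y,z)=f(y)\varphi\{y,z,f(y)\}$. Observations within $\delta$ of $x$ contribute

$$I(h)=\int_{|z|\le\delta/h}F(x+hz,z)\,dz$$

to the mean, and only bounded $z$ matter. If $K$ is $C^4$, Taylor's theorem gives

$$I(h)=\sum_{j=0}^4\frac{h^j}{j!}\int(z\cdot\nabla_y)^jF(x,z)\,dz+o(h^4).\tag{11}$$

The $y$-derivatives may be taken outside the integrals. For any vector $\xi$,

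$$\int(\xi\cdot z)^j\varphi(y,z,p)\,dz=\begin{cases}0,&j\text{ odd},\\ \kappa_j\{\xi^TA(y)\xi/p\}^{j/2},&j\text{ even}.\end{cases}\tag{12}$$

This yields (2).

For general $K$, write $y=x+r\theta$ with $|\theta|=1$, and put $\gamma(r)=\{f(y)\theta^TA(y)^{-1}\theta\}^{1/2}$. The map $u=r\gamma(r)$ is increasing on a neighborhood of 0 that does not depend on $\theta$. So, for small $h$,

$$I(h)=\int d\theta\int_0^hh^{-d}u^{d-1}K_0(u/h)H_\theta(u)\,du,\qquad H_\theta(u)=\frac{f^{1+d/2}(\det A)^{-1/2}\gamma^{1-d}}{\gamma+r\gamma'}.$$

Both $\gamma$ and $r\gamma'$ are polynomials in $r$ up to $o(r^4)$, uniformly in $\theta$. Hence $H_\theta(u)$ is a polynomial in $u$ up to $o(u^4)$, also uniformly. Therefore

$$I(h)=\sum_{j=0}^4c_jh^j\int u^{d-1+j}K_0(u)\,du+o(h^4),$$

with $c_j$ independent of $K$. For $j=0,2,4$ the integrals are fixed multiples of $1,\kappa_2,\kappa_4$. Comparison with one smooth kernel identifies the $c_j$ and proves (2).

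This second argument uses only the Taylor polynomials at $x$. It therefore also covers the assumption of four bounded derivatives made by HHM. ∎

### 5.2. Proof of Theorem 2.1

The formula for $T$ follows from (10). Choose $0<\tau_1<\tau_2\le1$ with $k\ge c$ on $[\tau_1,\tau_2]$. Then

$$c\{M(\tau_2h)-M(\tau_1h)\}\le T(h)\le CM(h).\tag{13}$$

Since $M(0+)=0$, we may sum the left inequality over $h=(t/\tau_2)(\tau_1/\tau_2)^j$, $j\ge0$. This shows that $T(h)=O(h^\rho)$ if and only if $M(t)=O(t^\rho)$, and likewise with $o$ in place of $O$. Now (2) gives (ii).

Define

$$\nu(t)=\int1\{|z|>\delta,\ 0<|z|^2f(x+z)\le t^2\}\,|z|^{-d-2}\,dz.$$

This function is bounded, $\nu(0+)=0$, and $dM(t)=t^2\,d\nu(t)$. Thus $M(t)\le t^2\nu(t)=o(t^2)$, which gives (i).

In (iii), the distribution functions $M(hr)/M(h)$ converge to $r^\rho$ on $[0,1]$. The claim follows because $k$ is bounded and continuous almost everywhere. ∎

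### 5.3. Proof of Theorem 2.2

By Theorem 2.1, $M(t)=O(t^\rho)$. Summing the inequality $\nu(t)-\nu(t/2)\le4t^{-2}M(t)$ over dyadic scales, and using boundedness of $\nu$, we obtain

$$\nu(t)\le Ct^{\rho-2}\quad\text{for all }t>0.\tag{14}$$

For (i), let $p_R$ be the probability in (4), with $R>\delta$. By Markov's inequality, $0<f\le Cp_RR^{-d}$ on at least half of the shell $R<|y-x|\le2R$, by volume. Taking $t^2=4Cp_RR^{2-d}$ gives $\nu(t)\ge cR^{-2}$. By (14),

$$p_RR^{2-d}\ge cR^{-4/(\rho-2)},$$

which is (4). Since $p_R\to0$, we must have $\alpha>d$. Summation over dyadic shells gives $E|X|^{\alpha-d}=\infty$.

For (ii), suppose that the zero set has positive measure. Then, for a set of directions $\theta$ of positive measure, the ray $x+r\theta$ has a first zero at some $r_\theta>\delta$. The gradient vanishes there, so $0<f(x+r\theta)=o(r_\theta-r)$ as $r\uparrow r_\theta$. For each such $\theta$,

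$$t^{-2}\int_\delta^\infty1\{0<r^2f(x+r\theta)\le t^2\}\,r^{-3}\,dr\to\infty\qquad(t\to0).$$

Fatou's lemma gives $\nu(t)/t^2\to\infty$, contradicting (14).

The last assertion follows from (i) and (ii), since $\rho=4$ gives $\alpha=4$. ∎

### 5.4. Proof of Theorem 2.3

A constant $s$ merely rescales $h$, so Theorem 2.1(i) gives sufficiency.

Conversely, suppose that the bias is $o(h^2)$ everywhere. By (2), at every $x$,

$$0\le T(h)/h^2\to-\tfrac12\kappa_2\Delta s(x).$$

So $s$ is superharmonic, and its spherical means about $x$ are at most $s(x)$. By (10) and Fubini's theorem,

$$\int_0^\infty T(h)h^{-3}\,dh=\int_0^1k(r)r\,dr\int_{|z|>\delta}s(x+z)|z|^{-d-2}\,dz<\infty.$$

The limit of $T(h)/h^2$ must therefore be zero. Hence $s$ is a positive harmonic function on $\mathbb R^d$, and is constant by Liouville's theorem.

Since $f$ is positive and continuous, only large $|X|$ contribute to (3) when $t$ is small, and there $|X-x|\asymp|X|$. So the condition $M(t)=O(t^4)$ does not depend on $x$. Theorems 2.1 and 2.2 complete the proof. ∎

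### 5.5. Proof of Theorem 3.1

*Regularity and positivity.* Because $g,Dg\ge0$ and $0\le\sigma\le1$,

$$a_2\ge\lambda+(d-1)^{-1}D\lambda+4g+\sigma D^2g.$$

This is at least $\frac12$ for $r\le r_1$, and at least 3 for $r\ge r_1$. Also $\beta\ge0$, with $\beta=d^2-d+2$ for $r\ge r_1$, while $v=0$ for $r\le r_1$. Hence $A$ is $C^\infty$ and bounded, and it equals $I$ for $r\le r_0$.

Since $v\perp e$, the Schur complement of the block $a_2(I-ee^T)$ is

$$S=a_1-|v|^2/a_2=\lambda+\sigma\beta\{1-(1-\lambda)^2\}\in[\lambda,C\lambda].$$

So $A$ is positive definite and $\det A=a_2^{d-1}S\ge c\lambda$.

*The differential equation.* Let $\eta$ be a smooth test function supported away from the origin. We may write $ev^T+ve^T=G\{y(Jy)^T+(Jy)y^T\}$, where $G$ depends only on $r$ and $\sigma$. The vector field $GJy$ has zero divergence, and

$$y^T(\nabla^2\eta)Jy=Jy\cdot\nabla(y\cdot\nabla\eta-\eta).$$

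This part of $A$ therefore integrates to zero against $\nabla^2\eta$.

The remaining part, paired with $\nabla^2\eta$, is

$$a_1\partial_r^2\eta+a_2\{(d-1)r^{-1}\partial_r\eta+r^{-2}\Delta_S\eta\},$$

where $\Delta_S$ is the Laplacian on the unit sphere. Integration by parts gives

$$r^2\operatorname{div}\operatorname{div}A=D_1D_2a_1-(d-1)D_2a_2+\Delta_Sa_2.$$

From $\Delta(r^2\sigma)=4$ we get $\Delta_S\sigma=4-2d\sigma$. The three terms are thus

$$\begin{aligned}
D_1D_2a_1&=D_1D_2\lambda+(d-1)\sigma D_1D_2^2g+2d\sigma D_1D_2g,\\
-(d-1)D_2a_2&=-D_1D_2\lambda-4D_1D_2g-(d-1)\sigma D_1D_2^2g,\\
\Delta_Sa_2&=(4-2d\sigma)D_1D_2g.
\end{aligned}$$

Their sum is zero.

*Distant windows miss $x$.* The vector $N=e-v/a_2$ satisfies $|N|\le C$, $N\cdot y=r$ and $N^TAN=S$. By the Cauchy–Schwarz inequality, for large $r$,

$$q(y)\ge\{N\cdot(y-x)\}^2/S\ge(r-C|x|)^2/(C\lambda).$$

Using compactness for the remaining $y$, we obtain

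$$q(y)\ge c/\lambda(|y|)\quad\text{whenever }|y-x|>\delta.\tag{15}$$

By (6), $f(y)q(y)\ge c$ on this set. So (10) shows that $T(h)=0$ for small $h$, and (2) gives the bias.

*Existence of $\lambda$.* Take a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $[0,r_1]$, $\chi=0$ on some $[r_2,\infty)$, and $D\chi\ge-1$. Put $\lambda(r)=\sum_{j\ge0}\pi_j\chi(2^{-j}r)$, where the $\pi_j$ are positive, sum to 1 and satisfy

$$\sum_{i>j}\pi_i\le\inf\{f(y):|y|\le2^{j+1}r_2+1\}.$$

Then $\lambda$ is admissible and satisfies (6). ∎

### 5.6. The local expansion with a pilot

Put $w=W(0)$ and

$$\mu(y)=\int W(u)f(y+bu)\,du,\qquad P_l(y)=m^{-1}\Big[w+\sum_{j\le l}W\{(y-X_j)/b\}\Big],$$

for $n-5\le l\le n-1$. Given $X_i=y$, the pilot value $\hat f_b(X_i)$ has the law of $P_{n-1}(y)$.

The summands are bounded and nonnegative, and their sum has mean $(l/n)m\mu(y)$. Also $P_l\ge w/m$. Chernoff's inequality therefore gives, for $0<\varepsilon\le\frac14$, large $n$ and every $y$ with $\mu(y)>0$,

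$$\Pr\{P_l(y)\le\varepsilon\mu(y)\}\le e^{-cm\mu(y)}1\{m\mu(y)\ge w/\varepsilon\}\le e^{-cw/\varepsilon}.\tag{16}$$

In particular, $EP_l(y)^{-a}\le C_a\mu(y)^{-a}$ for each $a>0$. Multiplying moment generating functions gives

$$E\exp\{P_l(y)/s\}\le C\quad\text{if }s\ge\max\{\mu(y),m^{-1}\}.\tag{17}$$

Now let $x$ be regular and $A$ be $C^4$. Uniformly for $|y-x|\le\delta$, every positive and negative moment of $P_l(y)$ is bounded. With $\epsilon_n=b^2+m^{-1}$, which is $o(h^2)$, we also have

$$EP_l(y)-f(y)=O(\epsilon_n),\qquad E\{P_l(y)-f(y)\}^4=O(\epsilon_n^2).\tag{18}$$

We need to differentiate such expectations in $y$. For $\phi\in C^4(0,\infty)$, define the commuting operators $\mathcal D_u\phi(p)=\phi\{p+W(u)/m\}-\phi(p)$. Independence gives

$$E\phi\{P_l(y)\}=\Big[\Big\{1+b^d\int_{|u|\le1}f(y+bu)\mathcal D_u\,du\Big\}^l\phi\Big](w/m).$$

Differentiate this polynomial in commuting operators, and write each difference as the integral of a derivative. For a list $L$ of at most four coordinate directions,

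$$\begin{aligned}
\partial_LE\phi\{P_{n-1}(y)\}=\sum\frac{(n-1)\cdots(n-j)}{n^j}\iint&\prod_{i=1}^j\{W(u_i)\,\partial_{L_i}f(y+bu_i)\}\\
&\times E\phi^{(j)}\Big\{P_{n-1-j}(y)+m^{-1}\sum_{i=1}^jt_iW(u_i)\Big\}\,du\,dt.
\end{aligned}\tag{19}$$

The outer sum is over partitions $\{L_1,\dots,L_j\}$ of the list, and $t$ ranges over $[0,1]^j$. Formula (19) is a perturbed form of the chain rule for $\phi\{f(y)\}$.

First take $\phi(p)=1/p$ and at most two derivatives. A second-order Taylor expansion, (18) and the moment bounds show that the last expectation in (19) is $\phi^{(j)}\{f(y)\}+O(\epsilon_n)$. By symmetry of $W$, each $\int W(u)\partial_{L_i}f(y+bu)\,du$ equals $\partial_{L_i}f(y)+O(b^2)$. Hence

$$f\,EP_{n-1}^{-1}-1=O(\epsilon_n),\quad\text{together with its first two derivatives}.\tag{20}$$

Next put $F_n(y,z)=f(y)E\varphi\{y,z,P_{n-1}(y)\}$. A derivative of $\varphi$ in $(y,p)$, of total order at most four and of order $j$ in $p$, is bounded by $Cp^{d/2-j}1\{|z|\le Cp^{-1/2}\}$. So for each $a>0$ there is $a'$ such that all these derivatives are bounded by

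$$C(1+|z|)^{-a}(p^{a'}+p^{-a'}).\tag{21}$$

By (19), the $y$-derivatives of $F_n$ up to order four are $O\{(1+|z|)^{-a}\}$, uniformly in $n$ and $|y-x|\le\delta$. By (18) and uniform integrability, they converge to those of $F$ at $(x,z)$ whenever $y\to x$ and $n\to\infty$.

Apply Taylor's theorem with integral remainder to $\int_{|z|\le\delta/h}F_n(x+hz,z)\,dz$. The terms of order at most three may be extended to all $z$ with error $O(h^5)$, and evaluated by (12). After division by $h^4$, the remainder tends to $B(x)$ by dominated convergence. The result is

$$f(x)+\tfrac12\kappa_2h^2\operatorname{div}\operatorname{div}\big(Af\,EP_{n-1}^{-1}\big)(x)+h^4B(x)+o(h^4).$$

If $\operatorname{div}\operatorname{div}A(x)=0$, then (20) gives

$$E\hat f(x)-f(x)=h^4B(x)+T_n+o(h^4),\tag{22}$$

where $T_n\ge0$ is the contribution of observations farther than $\delta$ from $x$.

### 5.7. Proof of Theorem 4.1

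Write $z=y-x$ and $P=P_{n-1}(y)$. By (10),

$$T_n=\int_{|z|>\delta}f(y)|z|^{-d}\,Ek(|z|P^{1/2}/h)\,dy,$$

and $T(h)$ is the same expression with $f(y)$ in place of $P$. Fix $\varepsilon>0$ and split the range of integration.

*The set where $f(y)\ge\varepsilon h^4$.* The Lipschitz condition and $b=o(h)$ give $\mu(y)/f(y)\to1$ uniformly. Also $mf(y)\to\infty$ uniformly, and $\operatorname{var}P\le C\mu(y)/m$. So $P/f(y)\to1$ in probability, uniformly on this set.

Put $s=|z|f(y)^{1/2}/h$. For $s\le3$, the difference $Ek[s\{P/f(y)\}^{1/2}]-k(s)$ tends to zero uniformly. For $s>3$ we have $k(s)=0$, and (16) bounds the expectation by

$$Ce^{-cmf(y)}1\{mf(y)\ge cs^2\}=o(1)\,s^{-5},$$

again uniformly. This set therefore contributes $o\{M^*(h)\}$ to $T_n-T(h)$.

*The set where $f(y)<\varepsilon h^4$.* For large $n$ we have $\max\{\mu(y),m^{-1}\}\le2\varepsilon h^4$ here. So (17) gives $EP^{d/2}\le C(\varepsilon h^4)^{d/2}$. Put $R=\varepsilon^{-1/2}h^{-1}$. Since $k(r)\le Cr^d$, the part with $|z|\le R$ contributes at most

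$$Ch^{-d}(\varepsilon h^4)^{1+d/2}R^d=C\varepsilon h^4.$$

For $|z|>R$, use $k(r)\le Cr^{-2}$ and $EP^{-1}\le C/\mu(y)$. This part contributes at most

$$Ch^2\int_{|z|>R}\frac{f(y)}{\mu(y)}|z|^{-d-2}\,dy.$$

We now use a covering argument familiar from kernel regression [Devroye and Wagner (1980)]. On a cube $Q$ whose side is a small fixed multiple of $b$, we have $\mu\ge\frac12wb^{-d}\int_Qf$. Hence $\int_Qf/\mu\le C|Q|$. Summing over a grid of such cubes bounds the last display by $Ch^2R^{-2}=C\varepsilon h^4$.

The same two bounds hold directly for $T(h)$. The constants do not depend on $\varepsilon$, so (2) and (22) give (9).

If $M(t)=O(t^\rho)$ with $\rho\le4$, then $M^*(h)=O(h^\rho)$, and (9) shows that the bias is $O(h^\rho)$.

Conversely, suppose that the bias is $O(h^\rho)$, so that $T_n=O(h^\rho)$. Take $\varepsilon=1$ and consider the points with $\tau_1<s\le\tau_2$. Where $f\ge h^4$, the expectation in $T_n$ is at least $c$ for large $n$. Where $f<h^4$, we have $|z|>\tau_1/h$, so the integral of $f|z|^{-d}$ over those points is at most

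$$Ch^2\int_{|z|>\tau_1/h}|z|^{-d-2}\,dz=O(h^4).$$

Thus $M(\tau_2h_n)-M(\tau_1h_n)=O(h_n^\rho)$. Put $\tau=(\tau_1/\tau_2)^{1/2}$. Since $h_{n+1}/h_n\to1$, for every small $t$ the interval $(\tau t,t]$ lies inside some $(\tau_1h_n,\tau_2h_n]$. Geometric summation gives $M(t)=O(t^\rho)$.

Finally, $f$ is continuous and differentiable at its zeros, so Theorem 2.2 gives the assertion for $d\ge4$. ∎

### 5.8. Proof of Theorem 4.2

Consider a summand in (7) with $X_i=y$ and $|y-x|>\delta$. By (10), (15) and $\det A\ge c\lambda$, it is at most $C\lambda^{(d-1)/2}\le C$. It vanishes unless $\hat f_b(X_i)\le Ch^2\lambda(|y|)$, and $\lambda(|y|)\le C\mu(y)$ by (6). By (16), it is nonzero with conditional probability at most $\exp(-c/h^2)$.

Jensen's inequality now shows that the total contribution of these summands has second moment $O\{\exp(-c/h^2)\}$. This is smaller than every power of $n^{-1}$. The bias formula follows from (22), and it remains to treat the observations within $\delta$ of $x$.

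Put $z_i=(X_i-x)/h$ and $I_i=1\{|X_i-x|\le\delta\}$. With $\varphi_p=\partial\varphi/\partial p$, define

$$\psi(z)=\varphi\{x,z,f(x)\}+f(x)\varphi_p\{x,z,f(x)\}=K^*_{A(x)/f(x)}(z),$$

$$Z=\sum_{i=1}^n\big[I_i\,\varphi\{X_i,z_i,\hat f_b(X_i)\}-\psi(z_i)\big].$$

We shall show that $\operatorname{var}Z=o(nh^d)$. This suffices. Indeed, the $\psi(z_i)$ are bounded, independent and identically distributed, with variance asymptotic to $h^df(x)\int\psi^2=h^d\Gamma(x)$. Since $nh^d\to\infty$, Lindeberg's theorem applies to their sum.

The Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1] states that $\operatorname{var}Z\le\sum_iE(Z-Z_i)^2$, for any square integrable $Z_i$ that are functions of the observations other than $X_i$. Let $Z'$ be $Z$ with $X_n$ deleted from both the sum and the pilot, keeping $m$ unchanged. By symmetry, $\operatorname{var}Z\le nE(Z-Z')^2$.

Let $p_j$ be the pilot value at $X_j$ after this deletion. Then

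$$Z-Z'=I_n\varphi\{X_n,z_n,P_{n-1}(X_n)\}-\psi(z_n)+\sum_{j<n}\omega_j\xi_j,$$

where

$$\omega_j=m^{-1}W\{(X_j-X_n)/b\},\qquad \xi_j=I_j\int_0^1\varphi_p(X_j,z_j,p_j+t\omega_j)\,dt.$$

For large $n$ this difference vanishes unless $|X_n-x|\le2\delta$. Condition on $X_n=y=x+hz$ in that ball. The sum $\Omega=\sum_j\omega_j=P_{n-1}(y)-w/m$ has bounded moments. For $\zeta_j=\xi_j-a$, with $a$ nonrandom, Hölder's inequality gives

$$E\Big(\sum_j\omega_j\zeta_j\Big)^2\le(E\Omega^3)^{1/2}\Big(E\sum_j\omega_j\zeta_j^4\Big)^{1/2}\le C\sup_{|u|\le1}\big\{E(\zeta_1^4\mid X_1=y+bu)\big\}^{1/2}.\tag{23}$$

Given $X_1=y+bu$, the variable $p_1$ has the law of $P_{n-2}(y+bu)$, and $z_1=z+(b/h)u$. Taking $a=0$ in (23) and using (21), we obtain

$$E\{(Z-Z')^2\mid X_n=x+hz\}\le C(1+|z|)^{-d-1}.$$

Now fix $z$ and take $a=\varphi_p\{x,z,f(x)\}$. The right side of (23) tends to zero, by (18), (21) and $b/h\to0$. Moreover, $\Omega\to f(x)$ and $I_n\varphi\{y,z,P_{n-1}(y)\}\to\varphi\{x,z,f(x)\}$ in $L^2$. By the definition of $\psi$, the conditional second moment of $Z-Z'$ therefore tends to zero for each $z$. Dominated convergence gives

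$$E(Z-Z')^2=h^d\int f(x+hz)\,E\{(Z-Z')^2\mid X_n=x+hz\}\,dz=o(h^d),$$

which completes the proof. ∎
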